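\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb}
\newcommand{\res}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\pf}{\smallskip\noindent\textit{Proof: }}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\ms}{\mu^{\star}}

\begin{document}
\title{Rates and Limiting Distributions for Shape-Constrained Density Estimation Via Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cumings-Menon (2017) estimates a density by the $\rho$-concave density that is closest, in regularized or ordinary Wasserstein distance, to a kernel estimate or to the empirical distribution. The asymptotic distributions given there require the constraint to be slack, or to bind on a known set. Without smoothing, the density estimate has only been shown to be consistent.

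We remove these restrictions at points where the population density is smooth and strictly $\rho$-concave. For every $\rho\in\mathbb R$, the pointwise error has the minimax order $N^{-2/(d+4)}$. This holds in every dimension $d$ with a bandwidth of the usual order, and for $d\le3$ with any smaller bandwidth, including zero. The normalized error has tails $O(\exp(-ct^{2+d/2}))$, so it is not asymptotically normal, even at the bandwidth for which normality had been asserted. We identify the limit as a stationary projection of Gaussian noise. It is attained at each fixed point when $d=1$, and at a point drawn at random from a shrinking ball in every dimension.
\end{abstract}

\section{Introduction}

A shape constraint can do the work of a bandwidth, but the resulting estimators seldom have normal limits. Prakasa Rao (1969) showed this for Grenander's (1956) estimator of a monotone density, and Groeneboom, Jongbloed, and Wellner (2001) did so for convex densities. For the univariate log-concave maximum likelihood estimator, D\"umbgen and Rufibach (2009) found uniform rates, and Balabdaoui, Rufibach, and Wellner (2009) found the pointwise limit.

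Heavier tails are allowed by $\rho$-concavity with $\rho<0$. Koenker and Mizera (2010) estimate such densities using R\'enyi entropy, and Han and Wellner (2016) derive the pointwise limit of their estimator. That theory is also univariate, and it does not reach $\rho\le-1$. For $\rho<-1$ the maximum likelihood estimator does not exist (Doss and Wellner, 2016).

Cumings-Menon (2017) proposed minimizing an optimal transport cost instead. The input is a Gaussian kernel estimate with bandwidth $\sigma$, and the cost has an entropic penalty $\gamma$. Theorem 2 of that paper states that the estimator has the normal limit of a kernel estimator when the population density is strictly $\rho$-concave. Theorem 4 states a normal limit conditional on the set of binding constraints. For $\gamma=\sigma=0$, Theorem 3 gives consistency on a bounded domain, without a rate. Matsuda and Wong (2026) study this unsmoothed estimator for univariate monotone and log-concave densities. They describe its structure and bound its error in Wasserstein distance, and they leave the convergence of its density open. The feasible set is displacement convex when $d=1$ and $\rho\ge-2$, but not in general; see Zobel and Munk (2026).

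This paper gives a rate and a limiting distribution with no assumption on where the constraint binds. Let $h=N^{-1/(d+4)}$. We allow $\gamma=O(\sigma^2)$ and $\sigma=O(h)$, with a lower bound on $\sigma$ only when $d\ge4$. There are three conclusions, each valid for every $\rho$ and every minimizer.

First, the pointwise error is $O_p(h^2)$, the order of the local minimax bound of Seregin and Wellner (2010), and the uniform error is $O_p((\log N/N)^{2/(d+4)})$. For $d\le3$ this includes the estimator without tuning parameters. In particular, it answers the question of Matsuda and Wong for the quadratic cost at points of strict log-concavity.

Second, the normalized error has lighter tails than any nondegenerate normal variable. We work with the transport problem itself, not its approximation on a mesh. For that problem, the normal limit stated by Cumings-Menon therefore fails at the bandwidths recommended there.

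Third, we identify the limit that replaces it. For $d=1$ convergence holds at every fixed point. For $d\ge2$ we prove it at a point drawn from a ball whose radius is of any larger order than $h$.

The proofs linearize the transport problem, as Ambrosio, Stra, and Trevisan (2019) do for random matching. They pass from large to small scales and stop at a random radius. This scheme comes from stochastic homogenization (Armstrong and Smart, 2016). It was brought to optimal transport by Goldman, Huesmann, and Otto (2021) and to entropic transport by Gvalani and Koch (2025). In those transport problems both marginals are given. Here one is unknown and constrained, and the iteration must also control the shadow price of the constraint.

The next section collects facts on optimal transport. The third section defines the estimator and proves the rate. The fourth derives the limiting distribution.

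We write $P_t$ for convolution with $N(0,tI)$, $Z$ for a standard normal vector, $B_s$ for the open ball of radius $s$ about the origin, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The function $\chi_s=\chi_1(\cdot/s)$ is a smooth cutoff that equals one on $B_s$ and is supported in $B_{2s}$. Hessians are distributional, and $\preceq$ is the semidefinite order. The constants $C,c>0$ may change between lines and do not depend on $N$.

\section{Optimal Transport}

Let $f$ be a density and $\mu$ a distribution on $\mathbb R^d$, both with finite second moments. When $\gamma>0$, $\mu$ will be a finite Gaussian mixture. For a coupling of $X\sim f$ and $Y\sim\mu$, let $p_y$ be the law of $X$ given $Y=y$, and let $q_y=N(y,\gamma I/2)$. Define
\[
W_\gamma(f,\mu)=\min E\K(Y),\qquad
\K(y)=\begin{cases}\gamma\,\mathrm{KL}(p_y\,|\,q_y),&\gamma>0,\\ E[|X-Y|^2\mid Y=y],&\gamma=0,\end{cases}
\]
where the minimum is over couplings. Up to a term that does not depend on $f$, this is the expected squared distance minus $\gamma$ times the entropy of the coupling (Cuturi, 2013). The cost is convex and weakly lower semicontinuous in the coupling, and so is $W_\gamma$ in $f$. The unconstrained minimizer is $P_{\gamma/2}\mu$. Talagrand's (1996) inequality provides $X''$, with conditional law $q_Y$, such that
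\begin{equation}
E[|X-X''|^2\mid Y]\le\K(Y).\tag{1}
\end{equation}

Suppose $f$ is bounded, is positive and locally Lipschitz on an open convex set $U_f$, and vanishes elsewhere. We use the following standard consequences of duality (Villani, 2003; Nutz, 2021). The optimal coupling is unique. There is a potential $\varphi\in L^1(f)$ such that $\varphi-|x|^2$ is concave on $U_f$ and $\nabla\varphi(X)=2E[X-Y\mid X]$. Put $a=\varphi+\gamma\log f$, with the additive constant chosen so that $\int af=0$. Then
\begin{equation}
W_\gamma(f',\mu)\ge W_\gamma(f,\mu)+\int af'\quad\text{for each density $f'$ with $f'/f$ bounded}.\tag{2}
\end{equation}
If $\gamma=0$, then $Y=X-\nabla a(X)/2$, and $X$ maximizes $a-|\cdot-Y|^2$. If $\gamma>0$, the coupling has a density $\exp((a(x)+\bar a(y)-|x-y|^2)/\gamma)$ on $U_f\times\mathbb R^d$.

Let $J=2(Y-X)$ if $\gamma=0$, and let $J=\nabla\bar a(Y)=\gamma\nabla\log\mu(Y)+2E[Y-X\mid Y]$ if $\gamma>0$. Integration by parts in $y$ and (1) give
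\begin{equation}
\nabla a(X)=\gamma\nabla\log f(X)-E[J\mid X],\qquad E[|J-\gamma\nabla\log\mu(Y)|^2\mid Y]\le4\K(Y).\tag{3}
\end{equation}
Terms multiplied by $\gamma$ are read as zero when $\gamma=0$.

Both cases can be linearized by Stein's method (Barbour, 1990). For Lipschitz $\zeta$, also $C^1$ if $\gamma=0$, let
\[
V(x,y)=\int_0^1\nabla P_{(1-\tau^2)\gamma/2}\,\zeta\,(y+\tau(x-y))\,d\tau .
\]
Differentiating $P_{(1-\tau^2)\gamma/2}\zeta(y+\tau(x-y))$ in $\tau$ shows that $\zeta(x)-P_{\gamma/2}\zeta(y)=(x-y)\cdot V-\frac\gamma2\mathrm{div}_xV$. For smooth $\phi$ with compact support in $U_f$, integration by parts in $x$ yields
\begin{equation}
E[\phi(X)(\zeta(X)-P_{\gamma/2}\zeta(Y))]=\tfrac12E[V(X,Y)\cdot(\phi\nabla a+\gamma\nabla\phi)(X)].\tag{4}
\end{equation}
With the roles of $x$ and $y$ exchanged, we get, for almost every $x$ and all Lipschitz $\zeta$,
\begin{equation}
|E[\zeta(Y)\mid X=x]-P_{\gamma/2}\zeta(x)|\le\tfrac12\|\nabla\zeta\|_\infty E[|J|\mid X=x].\tag{5}
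\end{equation}

The linearized operator will be $\A_\gamma=(I-P_\gamma)/\gamma$, with $\A_0=-\Delta/2$. In both cases $\A_\gamma=-\frac12\Delta M_\gamma$, where $M_\gamma=\int_0^1P_{\tau\gamma}d\tau$. Let $\Gamma_\gamma(v)(x)=E(v(x+\sqrt\gamma Z)-v(x))^2/(2\gamma)$ and $\Gamma_0(v)=|\nabla v|^2/2$. Since $\Gamma_\gamma(v)=v\A_\gamma v-\frac12\A_\gamma v^2$, for a decaying weight $w$ we have
\begin{equation}
\int wv\,\A_\gamma v=\int w\,\Gamma_\gamma(v)+\tfrac12\int v^2\A_\gamma w.\tag{6}
\end{equation}

\section{Shape-Constrained Density Estimation}

Fix $\rho\in\mathbb R$. Let $\mathcal F$ contain the densities $f$ with finite second moment that are positive on an open convex set $U_f$, vanish elsewhere, and have $f^\rho/\rho$ concave on $U_f$ (or $\log f$, if $\rho=0$). For a positive locally Lipschitz $f$, the chain rule shows that this concavity is equivalent to
\[
\nabla^2f\preceq Q(f,\nabla f),\qquad Q(z,p):=(1-\rho)pp^T/z.
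\]
Let $\mu_N$ be the empirical distribution of independent draws $z_1,\dots,z_N$ from $\ms$. Put $\mu=P_{\sigma^2}\mu_N$, $\beta=\sigma^2+\gamma/2$, and $f_{unc}=P_\beta\mu_N$. The estimator is any measurable choice of
\[
\hat f\in\arg\min_{f\in\mathcal F}W_\gamma(f,\mu).
\]
From now on $X,Y,\K,\varphi,a,J$ refer to the pair $(\hat f,\mu)$, and $e=\hat f-\ms$. Recall that $h=N^{-1/(d+4)}$. We make two assumptions throughout.

\res{Assumption A} $\ms\in\mathcal F$ is bounded. On an open set $O$ it is positive and $C^2$, and $H:=Q(\ms,\nabla\ms)-\nabla^2\ms$ is positive definite.

\res{Assumption B} $\sigma,\gamma\ge0$ are deterministic, $\sigma=O(h)$, and $\gamma=O(\sigma^2)$. If $d\ge4$, then also $h=O(\sigma)$.

\medskip
We begin with existence, consistency, and the first order condition. The compactness argument is of the type used by Cule and Samworth (2010) and Han and Wellner (2016).

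\res{Lemma 1} \textit{Almost surely, a minimizer exists for large $N$, and the following hold uniformly over minimizers: eventually $\hat f\le C$; $W_\gamma(\hat f,\mu)+W_0(\hat f,\ms)\to0$; and $|e|+|\nabla e|+|a|+|\nabla a|\to0$ uniformly on compact subsets of $O$. Moreover, $\int ak\ge0$ whenever $k$ is Lipschitz, has compact support in $U_{\hat f}$, and $\hat f+tk$ is $\rho$-concave for small $t>0$.}

\pf \textit{Compactness of densities.} Suppose $f_n\in\mathcal F$ converge weakly to a bounded density $f$. Let $U$ be the interior of the convex hull of its support. For $\rho'<\min(\rho,0)$, the functions $g_n=f_n^{\rho'}\in(0,\infty]$ are convex. A ball that meets the support of $f$ contains points at which $g_n$ stays bounded. By convexity, $g_n$ is eventually bounded on each compact subset of $U$. A subsequence thus converges locally uniformly to some $g$, and Fatou's lemma gives $g^{1/\rho'}\le\|f\|_\infty$. Hence $f=g^{1/\rho'}$ on $U$, $f_n\to f$ locally uniformly there, and $f$ is $\rho$-concave.

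Also $\limsup\|f_n\|_\infty<\infty$. Otherwise $g_n(x_n)\to0$ along a subsequence. Take a ball $B$ on which eventually $g_n<1.2\inf g$. Then $f_n\ge(0.7\inf g)^{1/\rho'}>\|f\|_\infty$ on $(B+x_n)/2$. These balls stay bounded by tightness, which contradicts weak convergence.

\textit{Existence.} Almost surely $W_0(\mu,\ms)\to0$. Take a finite partition of $\mathbb R^d$ in which the total within-cell variance of $\ms$ is below $\delta$. Start from the $W_0$-optimal coupling of $\ms$ and $\mu$, and redraw the first coordinate from $\ms$ within its cell. Its conditional density is then bounded by a constant $C_\delta$, so $\limsup W_\gamma(\ms,\mu)\le C\delta$. Thus $W_\gamma(\ms,\mu)\to0$. By (1), $W_0(f,f_{unc})\le W_\gamma(f,\mu)$, so the set $\{f\in\mathcal F:W_\gamma(f,\mu)\le W_\gamma(\ms,\mu)\}$ shrinks to $\ms$ in $W_0$. By the first step it is eventually uniformly bounded and weakly compact. Lower semicontinuity gives a minimizer. The claims on $e$ follow, because gradients of concave functions converge locally uniformly when the limit is $C^1$.

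\textit{Compactness of potentials.} Let $f_n\in\mathcal F$ be uniformly bounded with $W_0(f_n,f)\to0$. Let $\varphi_n-|x|^2$ be concave on $U_{f_n}$, with $\int|\nabla\varphi_n|^2f_n\le C$ and $\varphi_n(x_1)=0$ for a fixed $x_1\in U_f$. By concavity a subsequence converges locally uniformly on $U_f$, say to $\varphi_\infty$, and
\[
|\varphi_n(x)|\le|x-x_1|(|x-x_1|+|\nabla\varphi_n(x)|+C).
\]
Cauchy--Schwarz outside a large compact subset of $U_f$ then gives $\int\varphi_nf_n\to\int\varphi_\infty f$. For the potential of $\hat f$ we have $\int|\nabla\varphi|^2\hat f\le4E|X-Y|^2\to0$ and $\int\varphi\hat f=-\gamma\int\hat f\log\hat f\to0$. So $\varphi$ and $\nabla\varphi$ tend to zero locally uniformly, and so do $a$ and $\nabla a$.

\textit{First order condition.} Fix $N$. Let $f_t=(\hat f+tk)/(1+t\int k)$, with potentials $\varphi_t,a_t$. By (2), $0\ge\int a_t\hat f=-t\int a_tk$ for small $t>0$. The densities $f_t$, for small $|t|$, form a line segment on which $W_\gamma(\cdot,\mu)$ is finite and convex, hence continuous at $\hat f$. By lower semicontinuity and uniqueness, the optimal couplings converge weakly as $t\to0$. Therefore $f_t\nabla\varphi_t\to\hat f\nabla\varphi$ as distributions. This identifies the limit in the previous step, so $a_t\to a$ locally uniformly and $\int ak\ge0$.\eop

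Fix a compact set $\mathcal X\subset O$. Choose $r\le1$ and $\lambda>0$ so that the closed $2r$-neighborhood of $\mathcal X$ lies in $O$ and $H\succeq3\lambda I$ there. We place the origin at an arbitrary point of $\mathcal X$. All bounds are uniform in this choice.

\res{Lemma 2} \textit{Let $t_1=h^{9/2}$. With probability tending to one, for every origin in $\mathcal X$, every $s\in[h,r]$, and every Lipschitz $k$ supported in $B_s$,}
\begin{gather}
\mu(B_s)\le Cs^d,\qquad\gamma^2\int_{B_s}|\nabla\log\mu-\nabla\log\ms(0)|^2d\mu\le Cs^{d+9/2},\tag{7}\\
\Big|\int k\,(P_{\beta+t_1}\mu_N-\ms)\Big|\le Cs^{9/4}\int(|\nabla k|+|k|/s).\tag{8}
\end{gather}
\textit{Also, $E|J|^2\le C$.}

\pf Let $\nu=\mu_N-\ms$. Let $t_*=t_1$ if $d\le3$, and $t_*=\min(\sigma^2,h^2)$ otherwise. Then $Nt_*^{d/2}$ grows polynomially. Bernstein's inequality on a polynomially fine grid gives, with probability tending to one,
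$|P_t\nu|+\sqrt t|\nabla P_t\nu|\le(Nt^{d/2})^{-1/2}\log N$
on the $2r$-neighborhood of $\mathcal X$, for all $t\in[t_*,Ch^2]$. In this range $\sqrt t(Nt^{d/2})^{-1/2}$ is $O(h^{19/8})$ if $d=3$ and $O(h^3)$ otherwise. Hence
\[
\sqrt t\,|P_t\nu|+t\,|\nabla P_t\nu|\le h^{7/3}.
\]
Now (8) follows from $P_t\ms-\ms=O(t)$ on $B_r$ and $P_t\nu=P_{h^2}\nu-\frac12\mathrm{div}\int_t^{h^2}\nabla P_{t'}\nu\,dt'$.

If $\sigma^2\ge t_*$, then on $B_r$ we have $\mu=\ms+o(1)$ and $\gamma|\nabla\log\mu-\nabla\log\ms|\le Ch^{7/3}$, which gives (7). For any $\sigma>0$, Cauchy--Schwarz gives $|\nabla\mu|^2/\mu\le C\sigma^{-2}P_{2\sigma^2}\mu_N$. With (3), this bounds $E|J|^2$. It also gives (7) when $\sigma^2<t_*$, because then $\gamma^2/\sigma^2\le Ch^{9/2}$, and $P_t\mu_N(B_s)\le2P_{2t_*}\mu_N(B_{2s})\le Cs^d$ for $0\le t\le2t_*$.\eop

Let $\Omega_N$ be the event on which the conclusions of Lemmas 1 and 2 hold, with the vanishing quantities of Lemma 1 below a deterministic sequence that tends to zero slowly. Then $\Pr(\Omega_N)\to1$. Until the last step of Theorem 6 we argue deterministically on $\Omega_N$, for large $N$, and expectations refer to the coupling.

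On $B_{2r}$ define
\[
F=Q(\hat f,\nabla\hat f)-\nabla^2\ms\succeq2\lambda I,\qquad m=F-\nabla^2e\succeq0.
\]
The matrix-valued measure $m$ is the slack in the constraint. In particular $\nabla^2e\preceq CI$ and $\nabla^2\log\hat f\preceq CI$, so $\nabla^2a\preceq3I$. Let $C_1$ be a Lipschitz constant of $Q$ near the values of $(\ms,\nabla\ms)$. For a function $g$, write $k\prec g$ if $k$ is Lipschitz, has compact support in $B_{2r}$, and
\[
\nabla^2k+C_1(|k|+|\nabla k|)I\preceq C_km+gI\quad\text{for some finite }C_k\ge0.
\]
These relations can be added. If $k\prec0$, the slack of $\hat f+tk$ is at least $(1-C_kt)m$, so $\int ak\ge0$ by Lemma 1. We define the price of slack on $B_s$ by
\[
\Lambda(s)=\inf\Big\{\int ak:k\prec-1_{B_{\min(s,r)}}\Big\}\ge0,\qquad\bar\Lambda(s)=\sum_{j\ge0}2^{-j(d+7)}\Lambda(2^js).
\]
It is nondecreasing in $s$. We also put $\chi=\chi_{r/2}$, $\omega_s(x)=\exp(-|x|/(2s))$, and
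\[
A(s)^2=s^{-d}\int_{B_s}a^2,\qquad T(s)^2=s^{-d}\Big(E[\K(Y);Y\in B_s]+\int_{B_s}|\nabla a|^2\Big).
\]
Let $\eta\in(0,1)$ be a small constant, on which $C$ and $c$ will not depend. Call $s$ \textit{regular} if $\sup_{B_t}|e|\le\eta^2t^2$ for all $t\in[s,2r]$. Any fixed $s>0$ is regular for large $N$. Our aim is to show that some $s$ of order $h$ is regular.

\res{Lemma 3} \textit{Let $s\le r/2$ and $\delta,\theta\ge0$.}

\textit{(a) $\Lambda(r)=o(1)$. If $k\prec\delta\omega_s1_{B_r}-\theta1_{B_s}$, then $\theta\Lambda(s)\le\int ak+C\delta\bar\Lambda(s)$. If $k\prec\delta1_{B_{2s}}-\theta1_{B_s}$, then $\theta\Lambda(s)\le\int ak+\delta\Lambda(2s)$.}

\textit{(b) If $s$ is regular, then $|\nabla e(x)|\le C\eta(s+|x|)$ on $B_r$, and}
\begin{gather}
\Lambda(s)\le C\eta\,(s^{d+2}A(2s)+\Lambda(2s)),\tag{9}\\
-\exp(-\langle x/s\rangle)\,\chi e\prec C\eta\,\omega_s1_{B_r}-c1_{B_s}.\tag{10}
\end{gather}

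\pf (a) Let $q=c_1(|x|^2-2r^2)$ with $c_1$ small, and let $k_0=-(e-q)_+^2$ on $B_{2r}$. For large $N$ it has compact support, and
\[
\nabla^2k_0\preceq2(e-q)_+(m-F+2c_1I),\qquad|k_0|+|\nabla k_0|\le Cc_1(e-q)_+.
\]
So $k_0\prec-2\lambda(e-q)_+\le-c1_{B_r}$, and $\Lambda(r)\le C\sup_{B_{2r}}|a|=o(1)$. Next, $\omega_s\le C\sum_j2^{-j(d+7)}1_{B_{2^js}}$, and finitely many terms suffice on $B_r$. Add to $k$ the corresponding multiples of near minimizers in the definition of $\Lambda$. This cancels the positive term and proves the other two claims.

(b) Since $\nabla^2e\preceq CI$, a step of length $\eta t$ against the gradient shows that $|\nabla e|\le2\sup_{B_{2t}}|e|/(\eta t)+C\eta t\le C\eta t$ on $B_t$, for $t\in[s,r]$. For smooth $w\ge0$ supported in $B_r$, the identity $-\nabla^2e=m-F$ gives
\[
-we\prec-2\lambda w+C(w+|\nabla w|)|\nabla e|+C(w+|\nabla w|+|\nabla^2w|)|e|.
\]
Taking $w=\chi_s$ and using (a) proves (9). Taking $w=\chi\exp(-\langle x/s\rangle)$ proves (10).\eop

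The next lemma shows that the local transport cost at a regular scale is $o(s^4)$, which is what linearization requires. Let $\epsilon_0=1/(8d+56)$. A quantity is \textit{negligible} if it is $O(s^p)$ for every $p$. For $s\ge h^{1-\epsilon_0}$, both $\exp(-cs^2/\gamma)$ and $\exp(-ch^{-\epsilon_0})$ are negligible.

\res{Lemma 4} \textit{There is $s_0>0$ such that, if $\eta$ is small enough and $s\in[h^{1-\epsilon_0},s_0]$ is regular, then $T(s)\le Cs^{9/4}$. Also, the probability of $|X-Y|>s$, given $X=x$ or given $Y=x$, is negligible uniformly in $x\in B_{9s}$.}

\pf In the first three steps we suppose that
\begin{equation}
\sup_{B_{10s}}|a|\le s^2/(12d).\tag{11}
\end{equation}
Since $\gamma=o(s^2)$, the oscillation of $\varphi$ on $B_{10s}$ is then at most $s^2/(4d)$.

\textit{Step 1: long moves.} Let $\gamma>0$, $x\in B_{9s}$, and $|z|\le s$. The form of the coupling gives
\[
E[\exp(2z\cdot(Y-x)/\gamma)\mid X=x]=\exp((|z|^2+\varphi(x)-\varphi(x+z))/\gamma).
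\]
Markov's inequality, with $z$ equal to $\pm s/\sqrt d$ times each coordinate vector, proves the claim given $X$. Now let $y\in B_{9s}$. The concave function $\varphi-|\cdot-y|^2-\varphi(y)$ vanishes at $y$ and is at least $-s^2/2$ on $y+B_{s/2}$. It is at most $-3s^2/4$ on the boundary of $y+B_s$, and hence outside it. As $p_y\propto\hat f\exp((\varphi-|\cdot-y|^2)/\gamma)$, we get
\begin{equation}
p_y\le Cs^{-d}\exp(-s^2/(4\gamma))\,\hat f\quad\text{outside }y+B_s.\tag{12}
\end{equation}
If $\gamma=0$, both probabilities vanish by the same comparisons, since $X$ maximizes $\varphi-|\cdot-Y|^2$.

\textit{Step 2: the cost.} Let $X'=X''+\sqrt{t_1}Z$, with $X''$ from (1) and $Z$ independent. Then $X'\sim P_{\beta+t_1}\mu_N$ and $E[|X-X'|^2\mid Y]\le\K(Y)+dt_1$. Let $\tilde a=a1_{B_{10s}}$ and $D=\tilde a(X)-\tilde a(X')$. We claim that, up to a negligible term,
\begin{equation}
\K(y)\le E[D\mid Y=y]+dt_1,\qquad y\in B_{4s}.\tag{13}
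\end{equation}
Let $q'$ be $N(y,(\gamma/2+t_1)I)$ conditioned on $y+B_s$. For $\gamma=0$, average $a(X)-|X-y|^2\ge a(x')-|x'-y|^2$ over $x'\sim q'$. For $\gamma>0$, $p_y$ minimizes $p\mapsto\gamma\mathrm{KL}(p|q_y)-\int a\,dp$, so
\[
\K(y)\le\int a\,dp_y-\int a\,dq'+\gamma\mathrm{KL}(q'|q_y).
\]
Up to a negligible term, $\gamma\log(q'/q_y)\le t_1|x-y|^2/(\gamma/2+t_1)$, whose mean is at most $dt_1$. Since $a\le C\langle x\rangle^2$ on $U_{\hat f}$, (12) lets us replace $a$ by $\tilde a$. This proves (13).

Let $\theta=h^{\epsilon_0/2}$. Outside an event of negligible probability, if one of $X,Y,X'$ is in $B_{7s}$, then $|X-Y|\le s$, $|X'-Y|\le\theta s$, and all three are in $B_{9s}$. We may ignore that event because $\tilde a$ is bounded. Let $\phi'$ be a cutoff equal to one on $B_{5s}$ and supported in $B_{6s}$, and put $\phi=\chi_{2s}+C\theta\phi'$. For a suitable $C$, $0\le\phi(X')-\chi_{2s}(Y)\le2C\theta\phi'(X')$. Hence
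\[
\chi_{2s}(Y)D\le(\phi a)(X)-(\phi a)(X')+\tilde a(X)(\phi(X')-\phi(X))+2C\theta\phi'(X')D_-.
\]
Write $A=A(10s)$ and $T=T(10s)$. By regularity and (8), the first difference has mean at most $Cs^{d+9/4}(T+A/s)$. By Cauchy--Schwarz and (7), the next term has mean at most $Cs^d(A/s)(T+s^{9/4})$. For the last term, $\nabla^2a\preceq3I$ gives $D_-\le|\nabla a(X)|^2+2|X-X'|^2$. Thus (13) implies
\[
s^{-d}E[\K(Y);Y\in B_{2s}]\le C(A/s+s^{9/4})(T+s^{9/4})+C\theta T^2.
\]

\textit{Step 3: the gradient.} On $B_s$ we have $\gamma|\nabla\log\hat f-\nabla\log\ms(0)|\le Cs^3$. Split $E[J\mid X]$ in (3) according to whether $|X-Y|\le s$. The long moves are negligible in mean square, by Step 1, conditional Cauchy--Schwarz, and $E|J|^2\le C$. So (3) and (7) give $\int_{B_s}|\nabla a|^2\le CE[\K(Y);Y\in B_{2s}]+Cs^{d+9/2}$. For each fixed $\delta>0$ and large $N$, it follows that
\[
T(s)\le\delta T(10s)+C_\delta(A(10s)/s+s^{9/4}).
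\]

\textit{Step 4: iteration.} Put $L(s)=s^{-d-3}\Lambda(s)$. A mollifier $k$ of radius $\tau s\le s$, centered in $B_s$, satisfies $\pm k\prec C_\tau s^{-d-2}1_{B_{2s}}$. Lemma 3(a) and the usual bound on the mollification error give, without assuming (11),
\begin{equation}
A(s)/s\le C\tau T(2s)+C_\tau L(2s).\tag{14}
\end{equation}
Insert this in Step 3 with $\tau$ small, and in (9) with $\tau=1$. For any fixed $\delta>0$ we obtain
\[
T(s)\le\delta T(40s)+C_\delta(L(40s)+s^{9/4}),\qquad L(s)\le C\eta\,(T(40s)+L(40s)).
\]
Take $\delta=40^{-3}/2$, $C_\delta\ge1$, and $\Phi=T+(C_\delta/\delta)L$. For small $\eta$,
\[
\Phi(s)\le40^{-3}\Phi(40s)+C_\delta s^{9/4}.
\]
We prove $\Phi(s)\le2C_\delta s^{9/4}$ by downward induction. On $[s_0,40s_0]$ it holds for large $N$, since $\Phi=o(1)$ there. If it holds at $40s$, then (14) gives $A(20s)\le Cs^{13/4}$. Functions with $\nabla^2a\preceq3I$ that tend to zero in $L^2$ do so locally uniformly. Applied to $s^{-2}a(s\,\cdot)$, this gives (11) if $s_0$ is small enough. The recursion then proves the bound at $s$.\eop

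\res{Lemma 5} \textit{Let $s\ge h$ be regular, with $10s^{1-\epsilon_0}\le s_0$. Suppose $|\zeta|+s|\nabla\zeta|\le s^4\omega_s$ and $\|\nabla^2P_{\tau\gamma}\zeta\|_\infty\le s^2/\tau$ for $0<\tau\le1$. Then}
\[
\Big|\ms(0)\int\chi a\,\A_\gamma\zeta-\int\zeta\,(\hat f-f_{unc})\Big|\le Cs^{d+6+1/8}.
\]

\pf Let $t=s^{1-\epsilon_0}$, and use Lemma 4 at the scales $t$ and $7t$. Outside $B_t$, $\omega_s$ is negligible. Apply (4) with $\phi=\chi_{3t}$. Since long moves are negligible, its left side is $\int\zeta(\hat f-f_{unc})$ up to a negligible term, and the term containing $\nabla\phi$ is negligible.

The hypothesis on $\zeta$ makes $V$ Lipschitz in $y$ with constant $Cs^2$. Adding variances shows that $EV(x,x+\sqrt{\gamma/2}Z)=\nabla M_\gamma\zeta(x)$. By (5), replacing $V(X,Y)$ with $\nabla M_\gamma\zeta(X)$ therefore costs at most
\[
Cs^2E\big[|\nabla a(X)|\,E[|J|\mid X];X\in B_{6t}\big]\le Cs^2t^{d+9/4+2}.
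\]
Here we discarded long moves as in Step 3 above, and used $E[|J|^2;Y\in B_{7t}]\le Ct^{d+4}$, which follows from (3), (7), and Lemma 4.

We are left with $\frac12\int\phi\hat f\,\nabla a\cdot\nabla M_\gamma\zeta$. Replacing $\hat f$ with $\ms(0)$ costs $Ct\cdot t^{d+9/4}s^3$. Replacing $\phi\nabla a$ with $\nabla(\chi a)$ has negligible cost, and integration by parts then gives $\ms(0)\int\chi a\,\A_\gamma\zeta$. The total error is at most $Ct^{d+6+1/4}\le Cs^{d+6+1/8}$.\eop

We can now give the rate of convergence.

\res{Theorem 6} \textit{Suppose Assumptions A and B hold, and let $\mathcal X\subset O$ be compact. There are events $\Omega_N$ with $\Pr(\Omega_N)\to1$ such that, for all large $N$, all $x\in\mathcal X$, and all $t>0$,}
\[
\Pr\Big(\Omega_N\cap\big\{N^{2/(d+4)}|\hat f(x)-\ms(x)|>t\big\}\Big)\le C\exp(-ct^{2+d/2}).
\]
\textit{Moreover, $\sup_{\mathcal X}|\hat f-\ms|=O_p((\log N/N)^{2/(d+4)})$.}

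\pf Let $\mathcal S$ be the set of radii $2^jh$ in $[C_0h,s_1]$, where $C_0$ is large and $s_1$ is small.

\textit{Step 1: a resolvent.} For $s\in\mathcal S$ let $\ell=\ell_0s$, with $\ell_0$ a small constant, and let $\vartheta=\gamma/\ell^2\le1/2$. Define $G=((1-\vartheta)\A_\gamma+\ell^{-2})^{-1}$ and $S=\ell^{-2}P_\gamma G$. Explicitly,
\[
G=\gamma\sum_{n\ge0}(1-\vartheta)^nP_{n\gamma}\ \ (\gamma>0),\qquad G=\int_0^\infty\exp(-t/\ell^2)P_t\,dt\ \ (\gamma=0).
\]
Then $\A_\gamma G=I-S$, and $S$ averages $P_t$ over a geometric or exponential time $t>0$ with mean $\ell^2$. Consider $k$ such that, for some $\kappa\le1$,
\begin{equation}
|k|\le\kappa s^2\omega_s,\qquad|\nabla k|\le s\omega_s.\tag{15}
\end{equation}
Differentiating the Gaussian kernel gives, for $i=0,1,2$,
\[
|\nabla^iP_tk|\le C\exp(Ct/s^2)\kappa s^2t^{-i/2}\omega_s,\qquad|\nabla^{i+1}P_tk|\le C\exp(Ct/s^2)st^{-i/2}\omega_s.
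\]
Their geometric mean bounds $|\nabla^2P_tk|$ by $C\exp(Ct/s^2)\kappa^{1/2}(s^2/t)^{3/4}\omega_s$. For small $\ell_0$ we may integrate over $t$. We find that $Gk/C$ satisfies the hypotheses of Lemma 5, and that
\begin{equation}
\pm\chi Sk\prec C\kappa^{1/2}\omega_s1_{B_r}.\tag{16}
\end{equation}
Define the noise level $\Xi(s)=s^{-d-4}\int\omega_s|GP_\beta(\mu_N-\ms)|$. The bias $P_\beta\ms-\ms$ is $O(h^2)$ on $B_r$, and both it and $e$ are bounded. So for regular $s$, Lemma 5 and the symmetry of $G$ give
\begin{equation}
\Big|\ms(0)\int\chi a(k-Sk)-\int k\,G(\chi e)\Big|\le Cs^{d+6}\big(\kappa\,\Xi(s)+\kappa h^2/s^2+s^{1/8}\big).\tag{17}
\end{equation}

\textit{Step 2: an energy inequality.} Let $s\in\mathcal S$ be regular. Put $w=\exp(-\langle x/s\rangle)$, $g=w\chi e$, $v=G(\chi e)$, and $\mathcal E(s)=\int gv$. We have $\chi e=(1-\vartheta)\A_\gamma v+\ell^{-2}v$ and $|\A_\gamma w|\le Cw/s^2$. So (6) gives, for small $\ell_0$,
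\begin{equation}
\mathcal E(s)\ge\tfrac12\ell^{-2}\int wv^2.\tag{18}
\end{equation}
By Lemma 3(b), $g/(C\eta)$ satisfies (15) with $\kappa=1$. By (10) and (16), $-g+\chi Sg\prec C\eta\omega_s1_{B_r}-c1_{B_s}$. Apply Lemma 3(a) to this function, and then use (17), noting that $(1-\chi)g$ is negligible. The result is
\begin{equation}
\Lambda(s)+\mathcal E(s)\le C\eta\bar\Lambda(s)+Cs^{d+6}\big(\Xi(s)+h^2/s^2+s^{1/8}\big).\tag{19}
\end{equation}

\textit{Step 3: descent.} Given $\delta\in(0,1)$, choose $C_0$ and $s_1$ so that $h^2/s^2+s^{1/8}\le\delta$ on $\mathcal S$. Let $R$ be twice the largest $s\in\mathcal S$ with $\Xi(s)>\delta$, or $R=\min\mathcal S$ if there is none. For large $N$, $s_1/2$ is regular and $\Lambda(r)\le\delta s_1^{d+6}$.

Suppose $s\in\mathcal S$ is regular and $s\ge R$. Let $\Theta=\sup_{j\ge0}(2^js)^{-d-6}\Lambda(2^js)$, which is finite. By (18) and (19), $\Theta\le C\eta\Theta+C\delta$. We now fix $\eta$, independently of $\delta$, small enough that this gives $\Theta\le C\delta$. Then $\mathcal E(s)\le C\delta s^{d+6}$. If $k$ is a mollifier of radius $\tau s\le s$ centered at $x\in B_s$, Cauchy--Schwarz and (18) give
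\[
\Big|\int ke\Big|=\Big|\int v\,((1-\vartheta)\A_\gamma k+\ell^{-2}k)\Big|\le C_\tau s^{-1-d/2}\mathcal E(s)^{1/2}\le C_\tau\delta^{1/2}s^2.
\]
Also $|e(x)-\int ke|\le C\tau s^2$. Choosing $\tau$ and then $\delta$ small yields $\sup_{B_s}|e|\le\eta^2s^2/4$, so $s/2$ is regular. By induction,
\begin{equation}
R\text{ is regular},\qquad\Lambda(s)\le Cs^{d+6}\ \text{ for all }s\ge R.\tag{20}
\end{equation}

\textit{Step 4: the size of $R$.} The kernel of $GP_\beta$ has $L^2$ norm at most $Cs^2h^{-d/2}$. For $d\ge4$ this follows from $\beta\ge ch^2$. For $d\le3$ it follows because the kernel of $P_t$ has norm $Ct^{-d/4}$, which is integrable at zero. Hence $E\,\Xi(s)\le C(h/s)^2\le\delta/2$, after enlarging $C_0$.

We use Yurinskii's (1976) inequality. For independent elements of a separable Banach space, with norms at most $b_1$ and with mean squared norms summing to at most $b_2$, the norm of the sum exceeds its mean by $t$ with probability at most $\exp(-ct^2/(b_2+b_1t))$. Now $\Xi(s)$ is the $L^1$ norm of a sum of $N$ independent functions, with norms at most $CN^{-1}s^{-d-2}(\omega_s(z_i)+s^d)$. So $b_1,b_2\le C/(Ns^{d+4})$, and $\Pr(\Xi(s)>\delta)\le\exp(-c(s/h)^{d+4})$. Summing over $\mathcal S$,
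\begin{equation}
\Pr(R>th)\le C\exp(-ct^{d+4}).\tag{21}
\end{equation}
On $\Omega_N$ we have $|e|\le R^2$ on $B_h$, which proves the first claim. A union bound over an $h$-net of $\mathcal X$ proves the second.\eop

\res{Remark 1} At no $x\in O$ does $N^{2/(d+4)}\hat f(x)$ have a nondegenerate normal limit, whatever deterministic centering is used. Indeed, tightness forces the centering to stay within a bounded distance of $N^{2/(d+4)}\ms(x)$, and any limit then inherits the tail exponent $2+d/2>2$. This covers the choice $\sigma\asymp h$, $\gamma=8\sigma^2$ of Cumings-Menon (2017). The argument for normality given there infers feasibility of $f_{unc}$ from its uniform consistency. Feasibility depends on second derivatives, however, and at this bandwidth $\nabla^2f_{unc}$ has fluctuations of order one.\eop

\section{The Limiting Distribution}

Fix $x\in O$, and suppose $\beta/h^2\to b$ and $\gamma/h^2\to\bar\gamma$. Write $H=H(x)$ and $\A=\A_{\bar\gamma}$. With $\dot W$ a standard white noise on $\mathbb R^d$, the rescaled error of $f_{unc}$ has the limit
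\[
\xi=\sqrt{\ms(x)}\,P_b\dot W+\tfrac b2\Delta\ms(x).
\]
Call a function \textit{slowly growing} if it is $O(\langle t\rangle^\epsilon)$ for every $\epsilon>0$. We say that a continuous, slowly growing $u$ is a \textit{local projection} of $\xi$ if $\nabla^2u\preceq H$ and there is a continuous, slowly growing $a$ such that
\begin{equation}
\A a=u-\xi,\qquad\int ak\ge0\ \text{ whenever }\nabla^2(u+k)\preceq H.\tag{22}
\end{equation}
Here $k$ ranges over compactly supported Lipschitz functions. These are the first order conditions for minimizing $\int(u-\xi)\A^{-1}(u-\xi)$ subject to $\nabla^2u\preceq H$. That integral is infinite, so uniqueness needs an argument.

\res{Lemma 7} \textit{Let $u_1,u_2$ be local projections of the same $\xi$. For every $\phi\in C_c^\infty$, $L^{-d}\int_{B_L}|\phi*(u_1-u_2)|^2\to0$ as $L\to\infty$. If $d=1$, then $u_1=u_2$.}

\pf Let $a_i$ be as in (22), and let $m_i=H-\nabla^2u_i\succeq0$. The gradients $\nabla u_i$ are slowly growing, by the argument of Lemma 3(b). We write $O^*(L^p)$ for a quantity that is $O(L^{p+\epsilon})$ for every $\epsilon>0$.

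We first show that $\int a_ik\ge0$ whenever $\nabla^2k\preceq Cm_i$ and $|k|+|\nabla k|=O(\langle t\rangle^{-d-2})$. Let $q=\lambda(|t|^2-8L^2)/2$ and $k_0=-(u_i-q)_+^2/L^2$. As in Lemma 3(a), for large $L$ this function is supported in $B_{3L}$, is $O(L^2)$, and has $\nabla^2k_0\preceq Cm_i-c1_{B_{2L}}I$. So a small multiple of $\chi_Lk+CL^{-d-3}k_0$ is admissible in (22). The second term contributes $O^*(L^{-1})$ to the integral, and we let $L\to\infty$.

Now put $w=\langle t/L\rangle^{-d-3}$, $v=u_1-u_2$, and $\alpha=a_1-a_2$, so that $\A\alpha=v$. If $\bar\gamma=0$, interior estimates for the Laplacian show that $\alpha$ is $C^2$ with slowly growing gradient. For large $L$, and $k=wv$,
\[
\nabla^2(-wu_i)\preceq m_i-\lambda wI,\qquad\nabla^2k=w(m_2-m_1)+O^*(L^{-1})w.
\]
So for some $\delta_L=O^*(L^{-1})$ we have $\int a_2(k-\delta_Lwu_2)\ge0$ and $\int a_1(-k-\delta_Lwu_1)\ge0$. Adding these gives
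\begin{equation}
\int\alpha k\le\delta_L\,O^*(L^d).\tag{23}
\end{equation}
Since $|\A w|\le CL^{-2}w$, (6) gives $\int w\Gamma_{\bar\gamma}(\alpha)=O^*(L^{d-1})$. The first claim follows, because $|\phi*\A\alpha|^2$ is bounded by a multiple of a local average of $\Gamma_{\bar\gamma}(\alpha)$.

For $d=1$, write $v=p'$, where $p=-\frac12(M_{\bar\gamma}\alpha)'$ is slowly growing. Use $k=wv-2w'p$ instead. Then $k''=wv''-3w''v-2w'''p$, so (23) holds with $\delta_L=O^*(L^{-2})$. We claim that $\int w'\alpha p=O^*(L^{-1})$. If $\bar\gamma=0$, it equals $\frac14\int w''\alpha^2$. If $\bar\gamma>0$, then $p=K*\alpha$ for an odd integrable kernel $K$ with Gaussian tails, and it equals
\[
\tfrac12\iint K(t-t')(w'(t)-w'(t'))\alpha(t)\alpha(t')\,dt\,dt'.
\]
Both expressions are $O^*(L^{-1})$. Hence $\int w\Gamma_{\bar\gamma}(\alpha)=O^*(L^{-1})$. So $\alpha$ is constant and $v=0$.\eop

For $d\ge2$ the lemma gives agreement only on average. This is enough for uniqueness among stationary solutions, a principle also used by Huesmann and Sturm (2013) for transport to a Poisson process.

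\res{Theorem 8} \textit{Suppose Assumptions A and B hold, $x\in O$, $\beta/h^2\to b$, and $\gamma/h^2\to\bar\gamma$.}

\textit{(a) There is an almost surely unique random local projection $u$ of $\xi$ such that $(u,\xi)$ is stationary. It is a measurable function of $\xi$.}

\textit{(b) Let $x_N$ be uniform on $x+B_{r_N}$ and independent of the data, where $r_N\to0$ and $r_N/h\to\infty$. Then, in the topology of locally uniform convergence,}
\[
N^{2/(d+4)}(\hat f-\ms)(x_N+h\,\cdot)\ \stackrel{d}{\rightarrow}\ u.
\]
\textit{If $d=1$, this also holds with $x_N=x$.}

\textit{(c) $Eu(0)=\frac b2\Delta\ms(x)$, $\Pr(|u(0)|>t)\le C\exp(-ct^{2+d/2})$, and $u(0)$ is not constant.}

\pf \textit{Step 1: compactness.} Let $x_N$ be as in (b), or let $x_N=x$. Take $\mathcal X$ to be a closed ball about $x$, and put the origin at $x_N$. Define
\[
u_N(t)=\frac{(\chi e)(ht)}{h^2},\qquad\xi_N(t)=\frac{(f_{unc}-\ms)(ht)}{h^2},\qquad a_N(t)=\frac{\ms(0)(\chi a)(ht)}{h^4}.
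\]
For $j\in\mathbb Z^d$, let $hR_N(j)$ be the radius $R$ of Theorem 6 at the point $hj$. By (20), (21), and Lemma 3(b), $u_N$ is tight in $C(\mathbb R^d)$. The Lindeberg theorem gives convergence of $\xi_N$ to $\xi$ on test functions. The second moments of $\xi_N$ are bounded in the Sobolev space $H^{-d}_{loc}$, so it is tight in $H^{-d-1}_{loc}$.

Pass to a subsequence and use Skorokhod's representation. We may then assume that almost surely $\Omega_N$ holds eventually, $u_N\to u$, $\xi_N\to\xi$, and $R_N(j)\to R(j)$ for all $j$. By (21) and Borel--Cantelli, $R(j)$ is slowly growing, and hence so is $u$. Since $F(h\,\cdot)\to H$ locally uniformly, $\nabla^2u\preceq H$. In the next two steps we fix an outcome and verify (22).

\textit{Step 2: the equation.} Let $k$ satisfy (15) with $s=R$. Regularity gives $|\int kG(\chi e)|\le C\kappa R^{d+6}$. Bound $\int\chi a(k-Sk)$ by (17), and bound $\int\chi aSk$ by (16), (20), and Lemma 3(a). After rescaling we obtain, uniformly over $k$ with $|k|\le\kappa\exp(-|t|)$ and $|\nabla k|\le\exp(-|t|)$,
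\begin{equation}
\Big|\int a_Nk\Big|\le CR(0)^{d+6}\kappa^{1/2}+o(1).\tag{24}
\end{equation}
Consider the separable space of $C^1$ functions for which $\exp(|t|)(|k|+|\nabla k|)$ vanishes at infinity. Along a further subsequence, $a_N$ converges weakly$^*$ in its dual to some $a_\infty$. Lemma 5 with $s=R$ gives $\int a_N\A_{\gamma/h^2}\zeta=\int\zeta(u_N-\xi_N)+o(1)$ for $\zeta\in C_c^\infty$. Hence $\A a_\infty=u-\xi$.

The bound (24) at the point $hj$ gives $|\int a_\infty k|\le CR(j)^{d+6}\|k\|_{C^1}$ for $k$ supported in $j+B_d$. So $a_\infty$ is tempered, and $P_ta_\infty$ is smooth and slowly growing for each $t>0$. We have
\[
a_\infty=P_{\bar\gamma}a_\infty+\bar\gamma(u-\xi)\ \ (\bar\gamma>0),\qquad a_\infty=P_1a_\infty+\int_0^1P_t(u-\xi)\,dt\ \ (\bar\gamma=0).
\]
If $\bar\gamma>0$ or $d\ge4$, then $b>0$ and $\xi$ is smooth. Otherwise $d\le3$, and $\int_0^1P_t\xi\,dt$ has spectral density $O(\langle\cdot\rangle^{-4})$. In either case the term involving $\xi$ is a continuous stationary Gaussian field, and so is slowly growing. Thus $a_\infty$ is a continuous, slowly growing function. Finally, (24) and mollification show that
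\begin{equation}
\int a_Nk_N\to\int a_\infty k\tag{25}
\end{equation}
whenever $k_N\to k$ uniformly, with a common compact support and bounded Lipschitz constants.

\textit{Step 3: the inequality.} Let $k$ be admissible in (22) and supported in $B_L$. Let $q=|t|^2-2L^2$ and $\epsilon>0$. Define $k_N=k+\min(0,u-u_N+\epsilon q)$ on $B_{2L}$, and $k_N=0$ elsewhere. For large $N$, $k_N$ vanishes near the boundary of $B_{2L}$. Also $u_N+k_N$ equals $u+k+\epsilon q$ on $B_L$, and equals $\min(u_N,u+\epsilon q)$ off the support of $k$. Therefore $\nabla^2(u_N+k_N)\preceq H+2\epsilon I$ on $B_{2L}$, which implies $h^2k_N(\cdot/h)\prec4\epsilon1_{B_{2Lh}}$. By Lemma 3(a) and (20),
\[
\int a_Nk_N\ge-C\epsilon(L+R(0))^{d+6}.
\]
Now $k_N\to k+\epsilon\min(0,q)$. Apply (25) and let $\epsilon\to0$ to obtain $\int a_\infty k\ge0$. So $u$ is a local projection of $\xi$.

\textit{Step 4: identification.} For the random $x_N$ in (b), a shift by $ht$ changes the law of $x_N$ by $O(h|t|/r_N)$ in total variation. Every subsequential limit $(u,\xi)$ is therefore stationary, which proves existence in (a). Given two stationary pairs $(u_1,\xi)$ and $(u_2,\xi)$ as in (a), couple them so that $u_1$ and $u_2$ are conditionally independent given $\xi$. The triple is stationary. Lemma 7 and bounded convergence give $E\min(1,|\phi*(u_1-u_2)(0)|^2)=0$ for each $\phi$, so $u_1=u_2$ almost surely. Taking two pairs with the same law shows that $u$ is a function of $\xi$. This proves (a), and (b) for random $x_N$. For $d=1$ and $x_N=x$, every subsequential limit is a local projection, and it equals $u$ by the second part of Lemma 7.

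The tail bound in (c) follows from Theorem 6. The variables $L^{-d}\int\chi_L(u-\xi)=L^{-d}\int a\A\chi_L$ tend to zero almost surely and are bounded in $L^2$, which gives the mean. If $u(0)$ were constant, $u$ would be a constant function. Small multiples of any smooth $\pm k$ would then be admissible in (22). This would force $a=0$ and $\xi=u$, which is impossible.\eop

\res{Remark 2} Let $d=1$ and $\gamma=\sigma=0$. Rescaling (22) gives
\[
N^{2/5}(\hat f(x)-\ms(x))\ \stackrel{d}{\rightarrow}\ \big((1-\rho)\ms(x)\,\mu^{\star\prime}(x)^2-\ms(x)^2\mu^{\star\prime\prime}(x)\big)^{1/5}\,\mathbb U,
\]
where $\mathbb U$ is the value at zero of the local projection of $\dot W$ with $H=1$ and $\bar\gamma=0$. Its law is free of $\ms$ and $\rho$, and its mean is zero. So the unsmoothed estimator reaches the minimax rate with a centered limit.\eop

\section{Conclusion}

At points of strict $\rho$-concavity, the optimal transport estimator attains the minimax rate, and in up to three dimensions it needs no smoothing to do so. The constraint affects the first order asymptotics throughout the range of bandwidths considered, and the limit is a projection of the Gaussian limit of the kernel estimator.

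We have not proved convergence in distribution at a fixed point when $d\ge2$, although the rate and the failure of normality hold there. Steps 1--3 of Theorem 8 show that every subsequential limit at a fixed point is a local projection, so what is missing is uniqueness without stationarity. The unsmoothed estimator in dimensions $d\ge4$ and the effect of discretizing on a mesh also remain to be studied.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ambrosio, L., Stra, F., \& Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \textit{Probability Theory and Related Fields, 173}, 433--477.

Armstrong, S. N., \& Smart, C. K. (2016). Quantitative stochastic homogenization of convex integral functionals. \textit{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure, 49}, 423--481.

Balabdaoui, F., Rufibach, K., \& Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. \textit{Annals of Statistics, 37}, 1299--1331.

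Barbour, A. D. (1990). Stein's method for diffusion approximations. \textit{Probability Theory and Related Fields, 84}, 297--322.

Cule, M., \& Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \textit{Electronic Journal of Statistics, 4}, 254--270.

Cumings-Menon, R. (2017). Shape-constrained density estimation via optimal transport. arXiv:1710.09069.

Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. \textit{Advances in Neural Information Processing Systems}, 2292--2300.

Doss, C. R., \& Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \textit{Annals of Statistics, 44}, 954--981.

D\"umbgen, L., \& Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function. \textit{Bernoulli, 15}, 40--68.

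Goldman, M., Huesmann, M., \& Otto, F. (2021). Quantitative linearization results for the Monge--Amp\`ere equation. \textit{Communications on Pure and Applied Mathematics, 74}, 2483--2560.

Grenander, U. (1956). On the theory of mortality measurement, II. \textit{Skandinavisk Aktuarietidskrift, 39}, 125--153.

Groeneboom, P., Jongbloed, G., \& Wellner, J. A. (2001). Estimation of a convex function: Characterizations and asymptotic theory. \textit{Annals of Statistics, 29}, 1653--1698.

Gvalani, R. S., \& Koch, L. (2025). Uniform large-scale $\varepsilon$-regularity for entropic optimal transport. arXiv:2501.07539.

Han, Q., \& Wellner, J. A. (2016). Approximation and estimation of $s$-concave densities via R\'enyi divergences. \textit{Annals of Statistics, 44}, 1332--1359.

Huesmann, M., \& Sturm, K.-T. (2013). Optimal transport from Lebesgue to Poisson. \textit{Annals of Probability, 41}, 2426--2478.

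Koenker, R., \& Mizera, I. (2010). Quasi-concave density estimation. \textit{Annals of Statistics, 38}, 2998--3027.

Matsuda, T., \& Wong, T.-K. L. (2026). Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.

Nutz, M. (2021). \textit{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. \textit{Sankhy\=a A, 31}, 23--36.

Seregin, A., \& Wellner, J. A. (2010). Nonparametric estimation of multivariate convex-transformed densities. \textit{Annals of Statistics, 38}, 3751--3781.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \textit{Geometric and Functional Analysis, 6}, 587--600.

Villani, C. (2003). \textit{Topics in Optimal Transportation}. American Mathematical Society.

Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. \textit{Journal of Multivariate Analysis, 6}, 473--499.

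Zobel, M., \& Munk, A. (2026). Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.

\endgroup
\end{document}
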